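# Wiretap Channel with Finite Memory of Past States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wiretap channel with state known causally to the encoder and decoder is studied when the encoder may keep only $m$ bits about past states. For every discrete memoryless channel, the rates of Chia and El Gamal and of Han and Sasaki are shown to be achievable to within $O(1/m)$. Sharp results are obtained for two classes with known secrecy capacity. In the first, the receiver is less noisy than the eavesdropper. If the capacity is below the maximum of each of the two terms in its formula and a regularity condition holds, the loss is $(\kappa\sigma_Z^2+o(1))/(2m)$, where $\sigma_Z^2$ is a dispersion of the eavesdropper's channel and $\kappa\in(0,1]$ is explicit. In the second, the channel does not depend on the state and the eavesdropper is less noisy. If the state entropy equals the capacity of the main channel, the loss is $(\sigma_S^2+\sigma_Y^2+o(1))/(2m)$, where $\sigma_S^2$ is the varentropy of the state and $\sigma_Y^2$ is the dispersion of the main channel. In both classes, the loss is exponentially small when the two terms differ at an optimal input.

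## I. Introduction

Consider a sender who observes the state of a memoryless channel causally. Shannon [1] showed that the past states are of no use for reliable communication: capacity is achieved by inputs that depend only on the message and the current state. This is no longer so when the message must be hidden from an eavesdropper [2], [3] and the legitimate receiver also sees the state. The past states are then a shared secret, and an encoder that forgets them may lose secrecy rate.

Chia and El Gamal [4] exploited this secret, building on the key agreement scheme of Khisti, Diggavi, and Wornell [5]. Their encoder extracts a key from the states in one block and spends it in the next, so its storage grows linearly with the block length. They showed that the resulting rate is optimal for two classes of less noisy channels. Han and Sasaki obtained the same rate under strong secrecy [6], and later derived a superposition bound that contains it [7] from the work of Bunin et al. [8]. None of these papers limits what the encoder remembers. The closest work that does concerns delay-limited fading channels. There, Khalil et al. [9] introduced key queues, and Gungor et al. [10] showed that a key buffer of size $O(\delta^{-1}\log\delta^{-1})$ suffices for an excess outage probability $\delta$. That result is an achievability bound for one scheme, in a model where the eavesdropper knows the state.

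In this paper, we ask how much of the state the encoder must remember. We give the encoder an $m$-bit register, which it may update in any way, and study the secrecy capacity $C(m)$ at unlimited block length. We show that the lower bounds in [4], [7] are achievable to within $O(1/m)$. For the two less noisy classes, under the conditions of Theorems 2 and 3, we find the exact coefficient of $1/m$ in the loss. The converses hold for all $m$-bit encoders. The coefficients involve dispersions, which usually describe the penalty of a finite block length [11]–[13].

The main step is to show that the least information leaked by an $m$-bit encoder is governed by the overflow of a buffer of size about $m$. We borrow several tools. Our encoder is a random trellis, analyzed through diverging and remerging paths [14] and the Jensen argument of channel resolvability [15]. The overflow functional is the upward truncated variation [16], and its diffusion limit is the loss rate of regulated Brownian motion [17]. The two-level drift control in Section V is in the spirit of Berry and Gallager [18].

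Section II defines the problem and Section III states the results. Sections IV–VI prove the three theorems, using four propositions that are proved in the appendices.

## II. Problem Definition

We use the discrete memoryless wiretap channel with state (DM-WTC) $p(y,z|x,s)p(s)$ of [4] and the notation of [19]. Alphabets are finite, $p(s)>0$ for all $s$, and logarithms are base 2.

An *$m$-bit strategy* of length $n$ is a sequence of maps that generate
$$X_i=x_i(K_{i-1},S_i),\qquad K_i=k_i(K_{i-1},S_i)\in[1:2^m],\qquad K_0=1.$$
An *$m$-bit encoder* draws such a strategy $T$ according to a pmf $p(t|M)$, independently of $S^n$, and runs it. Thus the message and the local randomness are freely available, and only storage that depends on the states is counted. The decoder is an arbitrary function of $(Y^n,S^n)$.

The message $M$ is uniform on $[1:2^{nR}]$. The rate $R$ is achievable if the probability of error and $I(M;Z^n)/n$ can be made to vanish as $n\to\infty$ with $m$ fixed. Let $C(m)$ be the supremum of achievable rates. Let $C$ be the secrecy capacity without a memory constraint, called $C_{\rm S-CSI}$ in [4]. The case $m=0$ is that of Shannon strategies.

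Restarting the register every $n$ symbols gives a memoryless wiretap channel from $T$ to $((Y^n,S^n),Z^n)$. Hence by [3], for every $n$ and every pair $(N,T)$ independent of the states and the channel noise,
$$nC(m)\ge I(N;Y^n,S^n)-I(N;Z^n).\tag{1}$$
Conversely, Fano's inequality and the secrecy condition give
$$nR\le I(M;Y^n,S^n)-I(M;Z^n)+o(n).\tag{2}$$
Every causal encoder of length $n$ is an $\lceil n\log|\mathcal S|\rceil$-bit encoder. Taking $N=M$ in (1) therefore shows that $C(m)\uparrow C$.

Implied constants may depend on the channel and on fixed parameters, but not on $m$ or $n$. The term $o(1)$ refers to $m\to\infty$ unless stated otherwise.

## III. Summary of Main Results

### Lower Bound

**Theorem 1.** For any DM-WTC and any pmf $p(u,v)p(x|u,v,s)$ on finite alphabets, let
$$R'=I(V;Y|U,S)-I(V;Z|U,S)+H(S|Z,U),\qquad R''=I(U,V;Y|S).$$
Then
$$C(m)\ge\min\{R',R''\}-O(1/m).$$
If $R'\ne R''$, the term $O(1/m)$ can be replaced by $2^{-\Omega(m)}$.

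The rate $\min\{R',R''\}$ is the causal rate of [7] when the decoder knows the state. The choices $U=\emptyset$ and $U=V$ give the two rates of [4].

### Secrecy Capacity Results

**1.** Suppose that $Y$ is less noisy than $Z$ for every state. For an input pmf $p=p(x|s)$, define
$$F(p)=I(X;Y|S),\qquad G(p)=I(X,S;Z)-H(S).$$
By [4, Theorem 3], $C=\max_p\min\{F,F-G\}$. Call a maximizer *optimal*. By Theorem 1 and the functional representation lemma [19], $C-C(m)=O(1/m)$, and the loss is exponentially small if some optimal $p$ has $G(p)\neq0$.

We consider the case where the two terms compete:
$$C<\min\Big\{\max_pF,\ \max_p\,(F-G)\Big\}.\tag{3}$$
Both $F$ and $F-G$ are concave, so $C=\min_{\lambda\in[0,1]}\max_p(F-\lambda G)$. Let $\lambda$ be a minimizer. By (3), $0<\lambda<1$. Define
$$\beta(\theta)=\frac{\theta}{1-e^{-\theta}},\qquad \kappa(\lambda)=\min_{\theta\in\mathbb R}\big(\beta(\theta)-\lambda\theta\big)\in(0,1],$$
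with $\beta(0)=1$, and
$$\sigma_Z^2=\min_{p\text{ optimal}}\ \mathrm E\,\mathrm{Var}\Big(\log\frac{p(Z|X,S)}{p(Z)}\,\Big|\,X,S\Big).$$
Call $p$ *regular* if, for some $s$, the divergence $D(p(z|x,s)\|p(z))$ is not constant over the inputs $x$ with $p(x|s)>0$. We will see that, under (3), every optimal $p$ with full support is regular.

**Theorem 2.** Suppose that $Y$ is less noisy than $Z$ for every state and that (3) holds. Then
$$\liminf_{m\to\infty}m\,(C-C(m))\ge\tfrac12\kappa(\lambda)\sigma_Z^2.$$
If $\sigma_Z^2$ is attained by a regular optimal pmf, then
$$C(m)=C-\frac{\kappa(\lambda)\sigma_Z^2+o(1)}{2m}.$$

In particular, when $\sigma_Z^2>0$, no finite memory achieves $C$ and the loss is $\Theta(1/m)$, with or without regularity.

*Example 1.* Let $S\sim\mathrm{Bern}(1/2)$ and $Y=X\in\{0,1\}$. Let $Z$ be the integer sum $X+S$, erased with probability $\delta$. By symmetry and concavity it suffices to take $\mathrm P\{X+S=1|S\}=a$. Then $F=H(a)$ and $G=(1-\delta)(H(a)+1-a)-1$.

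For $\delta>1/3$, the uniform input is optimal and has $G<0$, so the loss is exponentially small. For $0<\delta<1/3$, the unique maximizer of $F$ has $G>0$, while the unique maximizer of $F-G$ has $a>4/5$ and $G<0$. Hence (3) holds on this whole interval. At $\delta=1/4$ we find $a\approx0.623$, $C\approx0.956$, $\lambda\approx0.56$ and $\sigma_Z^2\approx0.464$. The limit of $m(C-C(m))$ is about $0.23$.

**2.** Next suppose that $p(y,z|x,s)=p(y,z|x)$ and that $Z$ is less noisy than $Y$. Then $C=\min\{H(S),C_Y\}$, where $C_Y=\max_{p(x)}I(X;Y)$ [4]. If $H(S)\ne C_Y$, Theorem 1 with $U=V=X$ shows that the loss is exponentially small.

For the remaining case, let $\sigma_S^2=\mathrm{Var}(\log p(S))$. Let $\sigma_Y^2$ be the minimum of $\mathrm E\,\mathrm{Var}\big(\log\frac{p(Y|X)}{p(Y)}\big|X\big)$ over the inputs that achieve $C_Y$.

**Theorem 3.** If $p(y,z|x,s)=p(y,z|x)$, $Z$ is less noisy than $Y$, and $H(S)=C_Y>0$, then
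$$C(m)=C-\frac{\sigma_S^2+\sigma_Y^2+o(1)}{2m}.$$

*Example 2.* In the example of [4], $Z=X$, the main channel is a BSC(0.1), and $S$ is binary with $H(S)=1-H(0.1)$. Here $\sigma_S^2\approx0.871$ and $\sigma_Y^2\approx0.904$. The limit of $m(C-C(m))$ is about $0.89$.

### Leakage as Buffer Overflow

We now describe the idea behind all three theorems. For $A\subseteq[1:n]$, let $\nu(A)$ be the number of *runs* of $A$, that is, maximal intervals in $A$. For $u\in\mathbb R^n$ and $b\ge0$, define
$$\Phi_b(u)=\max_{A\subseteq[1:n]}\Big(\sum_{i\in A}u_i-b\,\nu(A)\Big).$$
This is the total overflow of a buffer of size $b$ with net inputs $u_i$ (Appendix II). It is convex in $u$, and
$$\Phi_{b+b'}(u+u')\le\Phi_b(u)+\Phi_{b'}(u'),\qquad \Phi_0(u)\le\sum_i|u_i|.\tag{4}$$
Given a pmf $q(z)$ that is positive on all outputs that can occur, we take
$$u_i=\log\frac{p(Z_i|X_i,S_i)}{q(Z_i)}-\log\frac1{p(S_i)}.\tag{5}$$
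Thus what the eavesdropper learns fills the buffer, and the randomness of the state drains it.

Our codes use a *hashing strategy*. Its register holds a hash $k\in[1:2^r]$ and a counter $c$ from a finite set $\mathcal C$. It is specified by pmfs $p(x|c,s)$ and a deterministic update $c_i=\phi(c_{i-1},S_i,X_i)$.

For every time $i$ and every *address* $(k,c,s)$, independently draw an input according to $p(x|c,s)$ and a uniform new hash. At time $i$, the encoder reads the entry at its current address, sends the input, stores the hash, and updates the counter. Each time has its own table. Hence, averaged over $T$, the input $X_i$ has pmf $p(x|c_{i-1},S_i)$ given the past and $S^n$.

**Proposition 1.** Let $0<\eta\le1/2$ and let $u$ be given by (5).

1. For every random $m$-bit strategy, with $b=m+2\log(1/\eta)$,
$$I(T;Z^n)+D(p_{Z^n}\|q^n)=\mathrm E\log\frac{p(Z^n|T)}{q^n(Z^n)}\ge\mathrm E\,\Phi_b(u)-2\eta n.$$
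2. For a hashing strategy, with $b=r-\log|\mathcal C|-2\log(1/\eta)>0$,
$$I(T;Z^n)\le\mathrm E\,\Phi_b(u)+2\eta n+r+\log|\mathcal C|.$$
3. If $|\mathcal C|=1$, the bound in part 2 also holds for $\mathrm E\log(p(Z^n|T)/q^n(Z^n))$. This remains true when the strategy is driven by any sequence $S^n$ independent of $T$, with $p(z^n|T)$ and $u$ still computed from the i.i.d. pmf $p(s)$.

The proof is in Appendix I.

The encoder can observe the part of $u_i$ that is determined by $(X_i,S_i)$. In Theorem 2 it cancels the fluctuations of this part by small changes of its input pmf, so only the eavesdropper's noise enters the constant. The factor $\kappa(\lambda)$ comes from choosing the best drift for the buffer.

## IV. Proof of Theorem 1

We need the following estimates, which are proved in Appendix II.

**Proposition 2.** Let $u_1,\dots,u_n$ be adapted to a filtration $(\mathcal F_i)$, with $|u_i|\le\alpha$, and let $b>0$.

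1. If $\mathrm E(u_i|\mathcal F_{i-1})=0$ and $\Sigma=\sum_i\mathrm Eu_i^2$, then
$$\frac{\Sigma}{2(b+\alpha)}-\frac b2\le\mathrm E\,\Phi_b(u)\le\frac{\Sigma}{2b}.$$
2. If the $u_i$ are i.i.d. with mean $\mu$, then $\mathrm E\,\Phi_b(u)\le n(\mu^++O(1/b))+b$. If $\mu\ne0$, the term $O(1/b)$ can be replaced by $2^{-\Omega(b)}$.
3. Fix $\theta\in\mathbb R$ and $\sigma\ge0$, and let $b\to\infty$ with $\alpha=o(b)$. Suppose that, uniformly, $\mathrm E(u_i|\mathcal F_{i-1})=\theta\sigma^2/(2b)+o(1/b)$ and $\mathrm E(u_i^2|\mathcal F_{i-1})=\sigma^2+o(1)$. Then, uniformly in $n$,
$$\mathrm E\,\Phi_b(u)=n\,\frac{\sigma^2\beta(\theta)+o(1)}{2b}+O(b).$$

By the functional representation lemma, we may assume that $V$ is independent of $U$. Set $R_K=H(S)-I(V,S;Z|U)$ and $R_U=I(U;Y|S)$, so that
$$R'=I(V;Y|U,S)+R_K,\qquad R''=I(V;Y|U,S)+R_U.$$
Choose a finite random variable $W\sim\pi$ with $H(W)=\frac12(R_K+R_U)^+$. This entropy lies between $R_K$ and $R_U$.

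*Strategy generation.* Draw two independent hashing strategies without counters, each with $r=\lfloor m/2\rfloor$. The strategy $T_1$ reads $S_i$ and outputs $(W_i,V_i)\sim\pi(w)p(v)$. The strategy $T_2$ reads $W_i$ in place of a state and outputs $U_i\sim p(u)$.

*Encoding.* The encoder runs the two strategies in cascade and draws $X_i\sim p(x|U_i,V_i,S_i)$. Averaged over the strategies, $S^n,W^n,V^n,U^n$ are independent i.i.d. sequences. Applying (1) with $N=T_1$ to each realization of $T_2$ gives
$$nC(m)\ge I(T_1;Y^n,S^n|T_2)-I(T_1;Z^n|T_2).\tag{6}$$

*Analysis of the information leakage rate.* We have
$$I(T_1;Z^n|T_2)\overset{(a)}\le I(T_1;W^n,U^n,Z^n)\overset{(b)}\le n\big((H(W)-R_K)^++O(1/m)\big)+O(m).$$
Step (a) uses the Markov chain $T_2\to(W^n,U^n)\to(T_1,Z^n)$. For (b), note that $U^n$ is i.i.d. and independent of $(T_1,S^n)$. So $(W_i,U_i,Z_i)$ is the output of a memoryless channel with input $(W_i,V_i)$ and state $S_i$. With $q$ the pmf of this output, the increments (5) are i.i.d. with mean $H(W)-R_K$. Now apply part 2 of Propositions 1 and 2 with $\eta=2^{-r/4}$.

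*Rate analysis.* For the legitimate receiver,
$$\begin{aligned}
I(T_1;Y^n,S^n|T_2)&=I(W^n,V^n;Y^n|S^n,T_2)\\
&=I(W^n;Y^n,S^n|T_2)+nI(V;Y|U,S)\\
&=nR_U-I(T_2;Y^n,S^n)+nI(V;Y|U,S).
\end{aligned}$$
The same two propositions, with state $W$, input $U$ and output $(Y,S)$, give
$$I(T_2;Y^n,S^n)\le n\big((R_U-H(W))^++O(1/m)\big)+O(m).$$
Since $\min\{R_U,H(W)\}-(H(W)-R_K)^+=\min\{R_K,R_U\}$, the first claim follows from (6) as $n\to\infty$.

Suppose that $R_K\ne R_U$. If $H(W)>0$, both mean increments are nonzero, so both error terms are $2^{-\Omega(m)}$. If $H(W)=0$, the first mean is nonzero, and we replace the second estimate by $I(W^n;Y^n,S^n|T_2)\ge0$. ∎

## V. Proof of Theorem 2

We use two standard properties of the less noisy order [20], [21]. It is preserved under products of channels. Also, for any two input pmfs, the divergence between the induced pmfs of $Z$ is at most that between the induced pmfs of $Y$.

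Let $q(y,s)$ and $q(z)$ be induced by some $p(x|s)$. Applying these properties for each $s^n$, averaging, and then discarding $S^n$ shows that every encoder satisfies
$$D_Z:=D(p_{Z^n}\|q_Z^n)\le D(p_{Y^n,S^n}\|q_{Y,S}^n)=:D_Y.\tag{7}$$

### Optimal input pmfs

If $p$ is optimal, then $C=\min\{F,F-G\}\le F-\lambda G\le C$. Since $0<\lambda<1$, it follows that $G(p)=0$, that $F(p)=C$, and that $p$ maximizes $(1-\lambda)F+\lambda(F-G)$.

By strict concavity of $H(Y|S)$, all optimal pmfs induce the same $q(y|s)$. By the divergence property, they also induce the same $q(z)$.

Every $y$ that is possible in state $s$ has $q(y|s)>0$. Otherwise $F$ would have slope $+\infty$ in the direction of the uniform input, while the concave function $F-G$ has slope greater than $-\infty$. By the divergence property again, $q(z)>0$ for every possible $z$. We may therefore define
$$d(x,s)=D(p(y|x,s)\|q(y|s)),\qquad j(x,s)=D(p(z|x,s)\|q(z))+\log p(s).$$
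The first-order optimality condition is
$$\mathrm E_{p'}\big(d(X,S)-\lambda j(X,S)\big)\le C\quad\text{for every }p'(x|s),\tag{8}$$
with equality at $p'=p$.

If $p$ had full support and were not regular, then $j$, and by (8) also $d$, would be constant in $x$ for each $s$. Then $p$ would maximize $F$, contrary to (3). This proves the remark preceding Theorem 2.

Write (5) as $u_i=j(X_i,S_i)+\xi_i$. Given $(X^n,S^n)$, the $\xi_i$ are independent and bounded, with mean zero. Denote their conditional variances by $v(X_i,S_i)$. Then $\sigma_Z^2$ is the minimum of $\mathrm E_pv$ over optimal $p$.

### Converse

The next result says that a drift that does not depend on the noise does no better than a constant drift. It is proved in Appendix III.

**Proposition 3.** Fix $\lambda\in(0,1)$, $\alpha$ and $\epsilon>0$. For every sufficiently large $b$ there is a constant $c_b$ with the following property. For all $n$, all $j\in\mathbb R^n$, and all independent zero-mean $\xi_i$ with $|\xi_i|\le\alpha$,
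$$\mathrm E\,\Phi_b(j+\xi)-\lambda\sum_ij_i\ge\frac{\kappa(\lambda)-\epsilon}{2b}\sum_i\mathrm E\xi_i^2-c_b.$$

Consider a sequence of $m$-bit codes that achieves $R$, and let $\bar p(x|s)$ be the time average of the input pmf. Since $(M,T)$ is independent of $S^n$ and $Y$ is less noisy,
$$I(T;Z^n|M)\le I(T;Z^n|M,S^n)\le I(T;Y^n,S^n|M).$$
Hence, with $b=m+4\log m$, inequality (2) gives
$$\begin{aligned}
nR-o(n)&\le I(T;Y^n,S^n)-I(T;Z^n)\\
&\overset{(a)}\le\sum_i\mathrm E\,d(X_i,S_i)-D_Y+D_Z-\mathrm E\,\Phi_b(u)+2n/m^2\\
&\overset{(b)}\le nC-\mathrm E\Big(\Phi_b(u)-\lambda\sum_ij(X_i,S_i)\Big)+2n/m^2\\
&\overset{(c)}\le nC-n\,\frac{\kappa(\lambda)-\epsilon}{2b}\,\mathrm E_{\bar p}v+2n/m^2+c_b.
\end{aligned}\tag{9}$$
Step (a) uses $I(T;Y^n,S^n)=I(X^n;Y^n|S^n)$ and part 1 of Proposition 1 with $\eta=m^{-2}$. Step (b) uses (7) and (8). Step (c) is Proposition 3, applied conditionally on $(X^n,S^n)$.

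It remains to show that $\bar p$ is nearly optimal. Let $\bar D_Z\le\bar D_Y$ be the divergences in (7) for the reference pmfs induced by $\bar p$. Then
$$\begin{aligned}
I(T;Y^n,S^n)&=nF(\bar p)-\bar D_Y,\\
I(T;Z^n)&\ge I(X^n,S^n;Z^n)-nH(S)=nG(\bar p)-\bar D_Z.
\end{aligned}$$
Thus $nR-o(n)\le n\min\{F(\bar p),F(\bar p)-G(\bar p)\}$.

Let $n\to\infty$ and $R\uparrow C(m)$, and let $p_m$ be a limit point of $\bar p$. Since $C(m)\to C$, every limit point of $(p_m)$ is optimal. Therefore $\liminf_m\mathrm E_{p_m}v\ge\sigma_Z^2$. As $\epsilon$ is arbitrary, (9) proves the first claim.

### Achievability

*Strategy generation.* Let $p$ be a regular optimal pmf that attains $\sigma_Z^2$. By regularity, there is a direction $\Delta(x|s)$ such that, for small $|t|$, $p_t=p+t\Delta$ is an input pmf with the same support as $p$ and
$$\mathrm E_{p_t}\,j(X,S)=t.$$
Along this line, $F$ and $G$ are smooth, $G$ has slope 1 at $t=0$, and $F-\lambda G$ is stationary there. Hence
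$$F(p_t)=C+\lambda t+O(t^2).\tag{10}$$

Fix $\theta$ and put $\mu=\theta\sigma_Z^2/(2m)$, $\gamma=m^{-2/3}$ and $L=\lceil m^{3/4}\rceil$. The counter takes values in $m^{-2}\mathbb Z\cap[-L,L]$ and starts at 0. At time $i$ the input pmf is $p_{t_i}$, where
$$t_i=\begin{cases}\mu-\gamma&\text{if }c_{i-1}\ge0,\\ \mu+\gamma&\text{if }c_{i-1}<0.\end{cases}$$
Let $e_i=j(X_i,S_i)-\mu$. To update the counter, round $e_i$ to $m^{-2}\mathbb Z$, add it to $c_{i-1}$, and clip the sum to $[-L,L]$. The counter occupies $O(\log m)$ bits, and the remaining bits hold the hash.

**Proposition 4.** For any bounded $j$ with $\mathrm E_{p_t}j=t$ and any $\mu=O(1/m)$, this counter satisfies
$$\mathrm E\,\Phi_{2L}(\pm e)=O(n/m^2),\qquad\Big|\sum_i\mathrm E(t_i-\mu)\Big|\le L+O(n/m^2).$$

The proof is in Appendix IV.

*Analysis of the information leakage rate.* We have $u_i=e_i+(\mu+\xi_i)$. Given the past, $\mu+\xi_i$ has mean $\mu$ and second moment $\sigma_Z^2+O(\gamma)$. Use part 2 of Proposition 1 with $\eta=m^{-2}$, so that $b=m-O(\log m)$. Then
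$$\begin{aligned}
I(T;Z^n)&\overset{(a)}\le\mathrm E\,\Phi_{b-2L}(\mu+\xi)+O(n/m^2)+O(m)\\
&\overset{(b)}=n\,\frac{\sigma_Z^2\beta(\theta)+o(1)}{2m}+O(m),
\end{aligned}$$
where (a) uses (4) and Proposition 4, and (b) is part 3 of Proposition 2.

*Rate analysis.* Given $c_{i-1}$, the pair $(Y_i,S_i)$ is independent of $(Y^{i-1},S^{i-1})$. Hence $H(Y^n|S^n)\ge\sum_iH(Y_i|S_i,c_{i-1})$, and
$$I(T;Y^n,S^n)=I(X^n;Y^n|S^n)\ge\sum_i\mathrm E\,F(p_{t_i})\ge n\big(C+\lambda\mu-O(\gamma^2)\big)-O(m),$$
by (10) and Proposition 4. Since $\gamma^2=o(1/m)$, letting $n\to\infty$ in (1) with $N=T$ yields
$$C(m)\ge C-\frac{\sigma_Z^2(\beta(\theta)-\lambda\theta)+o(1)}{2m}.$$
Choosing $\theta$ to attain $\kappa(\lambda)$ completes the proof. ∎

## VI. Proof of Theorem 3

Let $q(y)$ be the capacity-achieving output pmf and put $\iota_i=\log(p(Y_i|X_i)/q(Y_i))$. Let $d(x)$ and $v(x)$ be the mean and variance of $\iota_i$ given $X_i=x$. Recall that $d(x)\le C_Y=C$, with equality on the support of every capacity-achieving input. Throughout this section, $\eta=m^{-2}$.

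### Converse

Let $u_i=\iota_i+\log p(S_i)$, $u_i'=u_i+C-d(X_i)$ and $b=m+4\log m$. Then
$$\begin{aligned}
nR-o(n)&\overset{(a)}\le I(M;S^n|Y^n)\overset{(b)}\le I(S^n;Y^n|T)\\
&\overset{(c)}\le\sum_i\mathrm E\,d(X_i)-\mathrm E\,\Phi_b(u)+2n/m^2\\
&\overset{(d)}\le nC-\mathrm E\,\Phi_b(u')+2n/m^2.
\end{aligned}$$
Step (a) follows from (2) and $I(M;Z^n)\ge I(M;Y^n)$. Step (b) holds because $(M,T)$ is independent of $S^n$. Step (c) is part 1 of Proposition 1 for the output $Y$, and (d) follows from (4).

Since $C=H(S)$,
$$u_i'=(\iota_i-d(X_i))+(\log p(S_i)+H(S)).$$
These are bounded martingale differences with $\mathrm E(u_i')^2=\mathrm Ev(X_i)+\sigma_S^2$. Apply part 1 of Proposition 2 and pass to a limit point $p_m$ of the average input pmf, as in Section V. We obtain
$$C(m)\le C-\frac{\mathrm E_{p_m}v+\sigma_S^2}{2m+O(\log m)}+\frac2{m^2}.$$
By Fano's inequality, $C(m)$ is also at most $I(X;Y)$ evaluated at $p_m$. So every limit point of $(p_m)$ achieves $C_Y$, and $\liminf_m\mathrm E_{p_m}v\ge\sigma_Y^2$.

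### Achievability

*Strategy generation.* Choose a nonuniform pmf $\pi(w)$ with full support and entropy $H(S)$. We again use a cascade of two independent strategies.

The first, $T_1$, is the strategy of Section V for the noiseless channel with input and output $W$. We take $j(w,s)=\log(p(s)/\pi(w))$, $\mu=0$, and a hash of $\lceil m^{4/5}\rceil$ bits. A line $\pi_t=\pi+t\Delta$ with $\mathrm E_{\pi_t}j=t$ exists because $\pi$ is nonuniform.

The second, $T_2$, has no counter and uses the remaining $m-o(m)$ bits. It reads $W_i$ and outputs $X_i$, drawn from a capacity-achieving pmf that attains $\sigma_Y^2$.

*Analysis of the information leakage rate.* Given $T_2$, the sequence $Z^n$ depends on $T_1$ only through $W^n$. For the noiseless channel with reference pmf $\pi$, the increments (5) are exactly $e_i$. By Propositions 1 and 4,
$$I(T_1;Z^n|T_2)\le I(T_1;W^n)=O(n/m^2)+O(m).$$

*Rate analysis.* Let $\tilde p(y^n|T_2)$ be the output pmf when $T_2$ is driven by an i.i.d. $\pi$ sequence. Then
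$$I(T_1;Y^n,S^n|T_2)=nC-\mathrm E\log\frac{\tilde p(Y^n|T_2)}{q^n(Y^n)}-\mathrm E\log\frac{p(Y^n|S^n,T_2)}{\tilde p(Y^n|T_2)}.$$
By data processing, the second expectation is at most
$$\mathrm E\,D(p_{W^n|S^n}\|\pi^n)=\sum_i\mathrm E\,D(\pi_{t_i}\|\pi)=O(n\gamma^2).$$

For the first expectation, use part 3 of Proposition 1 with $b=m-o(m)$. The increments are
$$\iota_i+\log\pi(W_i)=(\iota_i+\log p(S_i))-e_i.$$
Averaged over $T_2$, the sequence $X^n$ is i.i.d. and independent of $S^n$. So the terms in parentheses are i.i.d. with mean zero and variance $\sigma_Y^2+\sigma_S^2$. By (4), Proposition 4 and part 1 of Proposition 2, the first expectation is at most
$$n\,\frac{\sigma_S^2+\sigma_Y^2}{2(b-2L)}+O(n/m^2)+O(m).$$
Substituting in (6) and letting $n\to\infty$ completes the proof. ∎

## VII. Conclusion

We showed that $O(1/\epsilon)$ bits about past states suffice to come within $\epsilon$ of the secrecy rates in [4], [7]. Under the conditions of Theorems 2 and 3, and when the dispersions are positive, we found the necessary and sufficient number of bits up to a factor $1+o(1)$.

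Some cases remain open. We do not know the constant in Theorem 2 when regularity fails. When regularity holds and $\sigma_Z^2=0$, we have shown only that the loss is $o(1/m)$. We have also not determined the best exponent in the cases where the loss is exponentially small.

## Appendix I: Proof of Proposition 1

Let $P_\eta(A)$ be the probability that a binary Markov chain, started at 0 and switching with probability $\eta$, equals 1 exactly on $A$. Then
$$P_\eta(A)\ge\eta^{2\nu(A)}(1-\eta)^n\ge\eta^{2\nu(A)}2^{-2\eta n}.\tag{11}$$

**1.** Fix $T$. For an interval $J$, let $p_J(z_J|k)$ be the pmf of the outputs on $J$ when the register enters $J$ with value $k$. Let $\bar p_J$ be its uniform average over $k$. Keeping only the true register value and the true states gives
$$2^m\bar p_J(Z_J)\ge\prod_{i\in J}p(S_i)p(Z_i|X_i,S_i)=\prod_{i\in J}q(Z_i)2^{u_i}.$$
Let $q_A$ be the product of $\bar p_J$ over the runs $J$ of $A$ and of $q$ over the other times. It is a pmf on $\mathcal Z^n$, and so is $\tilde q=\sum_AP_\eta(A)q_A$. Keeping the term that attains $\Phi_b(u)$ and using (11), we obtain
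$$\tilde q(Z^n)\ge q^n(Z^n)\,2^{\Phi_b(u)-2\eta n}.$$
The pmf $\tilde q$ depends only on $T$, so $\mathrm E\log(p(Z^n|T)/\tilde q(Z^n))\ge0$. This proves part 1.

**2.** Condition on the true path $\Omega$, which consists of the states, inputs, register values and outputs. This fixes the table entries that were read. All other entries remain independent, with their original pmfs.

We can write $p(Z^n|T)$ as the average of $\prod_ip(Z_i|X_i',S_i')$ over an independent i.i.d. state sequence $S'^n$ fed to the same tables. Split this average according to the set $A$ of times at which the two paths read the same address. Each $i\in A$ contributes the factor $p(S_i)p(Z_i|X_i,S_i)=q(Z_i)2^{u_i}$.

On a run $J$ of $A^c$, the second path starts from the true counter value $c$ and reads only entries that were not fixed. It therefore contributes at most $p_J(Z_J|c)$, the output pmf on $J$ averaged over the tables. This is at most $|\mathcal C|\bar p_J(Z_J)$, where $\bar p_J$ is now the uniform average over $c$. If $J$ ends before time $n$, the last hash drawn in $J$ must also equal the true hash. This contributes an independent factor $2^{-r}$.

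The set $A^c$ has at most $\nu(A)+1$ runs, and at least $\nu(A)-1$ of them end before $n$. Let $q_A$ now be the product of $q$ on $A$ and of $\bar p_J$ over the runs of $A^c$, and let $\tilde q=\sum_AP_\eta(A)q_A$. Then
$$\begin{aligned}
\mathrm E\big(p(Z^n|T)\,\big|\,\Omega\big)&\le2^r|\mathcal C|\sum_A2^{\sum_{i\in A}u_i-(r-\log|\mathcal C|)\nu(A)}q_A(Z^n)\\
&\le2^r|\mathcal C|\,2^{\Phi_b(u)+2\eta n}\,\tilde q(Z^n),
\end{aligned}\tag{12}$$
where the second line uses (11). Here $\tilde q$ is a fixed pmf, so $I(T;Z^n)\le\mathrm E\log(p(Z^n|T)/\tilde q(Z^n))$. Jensen's inequality and (12) give part 2.

**3.** If $|\mathcal C|=1$, then $\bar p_J$ is a product of the single-letter output pmf. Part 3 is to be read with $q$ equal to this pmf. This restricts its statement, and it is the only case used (Section VI). Then $q_A=q^n$ for every $A$, so $\tilde q=q^n$. Inequality (12) holds for each realization of $\Omega$, and the conditional law of the tables given $\Omega$ is the same for every driving sequence independent of $T$. Jensen's inequality gives the claim. ∎

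## Appendix II: Proof of Proposition 2

Let $Q_0=0$ and define
$$\ell_i^+=(Q_{i-1}+u_i-b)^+,\qquad\ell_i^-=(-Q_{i-1}-u_i)^+,\qquad Q_i=Q_{i-1}+u_i-\ell_i^++\ell_i^-.$$
Then $Q_i\in[0,b]$ and $\ell_i^\pm\le\alpha$. We claim that $\Phi_b(u)=\sum_i\ell_i^+$.

Let $\varphi_i=\Phi_b(u^i)$, and let $\psi_i$ be the same maximum restricted to sets containing $i$. With $\varphi_0=0$ and $\psi_0=-\infty$,
$$\psi_i=u_i+\max\{\psi_{i-1},\varphi_{i-1}-b\},\qquad\varphi_i=\max\{\varphi_{i-1},\psi_i\}.$$
By induction, $Q_i=(\psi_i-\varphi_i+b)^+$ and $\varphi_i-\varphi_{i-1}=\ell_i^+$. This proves the claim. It also follows that
$$\sum_i\ell_i^-=\Phi_b(u)+Q_n-\sum_iu_i.\tag{13}$$

**1.** We have $(Q_{i-1}+u_i)^2=Q_i^2+2b\ell_i^++(\ell_i^+)^2+(\ell_i^-)^2$. Taking expectations and summing gives
$$\Sigma=\mathrm EQ_n^2+2b\,\mathrm E\Phi_b+\sum_i\mathrm E\big((\ell_i^+)^2+(\ell_i^-)^2\big).$$
The right side is at least $2b\,\mathrm E\Phi_b$. By (13), it is at most $b(b+\alpha)+2(b+\alpha)\mathrm E\Phi_b$.

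**2.** The first bound follows from $\Phi_b(u)\le n\mu^++\Phi_b(u-\mu)$ and part 1.

If $\mu<0$, choose $\rho>0$ with $\mathrm E2^{\rho u_i}\le1$. An overflow at time $i$ requires some sum $u_l+\dots+u_i$ to exceed $b$. By the maximal inequality for nonnegative supermartingales, this has probability at most $2^{-\rho b}$. So $\mathrm E\Phi_b\le n\alpha2^{-\rho b}$.

If $\mu>0$, apply this bound to $-u$. Since $\nu(A)\ge\nu(A^c)-1$, we have $\Phi_b(u)\le\sum_iu_i+\Phi_b(-u)+b$.

**3.** Let $f(0)=0$ and $f'(x)=(1-e^{-\theta x})/(1-e^{-\theta})$, with $f'(x)=x$ when $\theta=0$. Then $f'(0)=0$, $f'(1)=1$ and $f''+\theta f'=\beta(\theta)$. Put $h(x)=bf(x/b)$. Taylor's formula, whose remainder has conditional mean $O(\alpha/b^2)=o(1/b)$, gives
$$\mathrm E\big(h(Q_{i-1}+u_i)-h(Q_{i-1})\,\big|\,\mathcal F_{i-1}\big)=\frac{\sigma^2\beta(\theta)+o(1)}{2b}.$$
The boundary values of $f'$ give
$$h(Q_{i-1}+u_i)-h(Q_i)=\ell_i^++O(\alpha/b)(\ell_i^++\ell_i^-).$$
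Take expectations, subtract, and sum over $i$. The result follows because $h(Q_n)=O(b)$ and, by (13), $\sum_i\mathrm E\ell_i^-\le\mathrm E\Phi_b+b+O(n/b)$. ∎

## Appendix III: Proof of Proposition 3

Let $\Psi_b(u)=\Phi_b(u)-\lambda\sum_iu_i$. This function is convex and 1-Lipschitz in the $\ell_1$ norm. Taking $A$ empty or full shows that $\Psi_b\ge-b$. Put $\tau=b^{3/4}$, $b'=b/\tau$ and $\Sigma=\sum_i\mathrm E\xi_i^2$.

Divide $[1:n]$ into $N$ consecutive groups, each with total variance in $[\tau^2,\tau^2+\alpha^2]$, and a remainder with variance less than $\tau^2$. Then $N\ge\Sigma/(\tau^2+\alpha^2)-1$. If $N<b$, then $\Sigma$ is bounded in terms of $b$, and the claim holds for a suitable $c_b$. So assume that $N\ge b$.

The mean central limit theorem [22] states that a sum of independent zero-mean variables $\xi_i$ with total variance $s^2$ can be coupled to a $\mathcal N(0,s^2)$ variable with mean absolute difference at most $\sum_i\mathrm E|\xi_i|^3/s^2$. Here this quantity is at most $\alpha$. Let $\Gamma_1,\dots,\Gamma_N$ be i.i.d. standard normal variables clipped to $[-\ln b,\ln b]$. It follows that the noise sum in group $g$ can be coupled to $\tau\Gamma_g$ with mean absolute difference $O(1)$, independently across groups.

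Restrict $A$ to be a union of groups, with or without the remainder. Let $y\in\mathbb R^N$ be the group sums of $j$, divided by $\tau$. Then
$$\mathrm E\,\Psi_b(j+\xi)\ge\tau\,\mathrm E\,\Psi_{b'}(y+\Gamma)-O(N)-b.$$

A cyclic shift changes $\nu(A)$ by at most 1 and preserves the law of $\Gamma$. Averaging over the $N$ shifts of $y$ and using convexity gives
$$\mathrm E\,\Psi_{b'}(y+\Gamma)\ge\mathrm E\,\Psi_{b'}(\bar y\mathbf 1+\Gamma)-b',$$
where $\bar y$ is the mean of the coordinates of $y$.

Now consider the convex functions
$$\theta\mapsto\frac{2b'}N\,\mathrm E\,\Psi_{b'}\Big(\frac{\theta}{2b'}\mathbf 1+\Gamma\Big).$$
By part 3 of Proposition 2, they converge pointwise to $\beta(\theta)-\lambda\theta$ as $b\to\infty$, uniformly in $N\ge b$. The limit tends to $+\infty$ as $\theta\to\pm\infty$. By convexity, the convergence is locally uniform and the minimizers stay in a bounded set. So the infima converge to $\kappa(\lambda)$. Hence, for large $b$ and every value of $\bar y$,
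$$\mathrm E\,\Psi_b(j+\xi)\ge\frac{N\tau^2}{2b}\Big(\kappa(\lambda)-\frac\epsilon2\Big)-O(N)-2b.$$
Since $\tau^2/b\to\infty$ and $N\tau^2\ge(1-o(1))\Sigma-\tau^2$ as $b\to\infty$, the claim follows. ∎

## Appendix IV: Proof of Proposition 4

Write $e_i=c_i-c_{i-1}+\rho_i$, where $\rho_i$ is the error due to rounding and clipping. Rounding contributes at most $m^{-2}$. Clipping contributes at most a constant $\alpha$ that bounds the rounded increments. We show that clipping has probability $O(m^{-2})$.

Suppose that the counter is clipped at $L$ at time $i$. Let $i-l$ be the start of the last stretch of nonnegative counter values before time $i$. Then $c_{i-l}\le\alpha$. The next $l$ rounded increments sum to more than $L-\alpha$, although each has conditional mean at most $-\gamma/2$. For large $m$, their centered sum therefore exceeds $(L+\gamma l)/2$.

By Azuma's inequality and a union bound over $l$, there is a constant $a>0$ such that this event has probability at most
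$$\sum_{l\ge1}e^{-a(L+\gamma l)^2/l}\le e^{-2aL\gamma}\sum_{l\ge1}e^{-a\gamma^2l}=O\big(m^{4/3}e^{-2am^{1/12}}\big).$$
The same argument applies at $-L$. Hence $\mathrm E|\rho_i|=O(m^{-2})$.

The sum of $\pm(c_i-c_{i-1})$ over any interval is at most $2L$. So $\Phi_{2L}(\pm e)\le\sum_i|\rho_i|$, which gives the first claim. The second follows from
$$\sum_i\mathrm E(t_i-\mu)=\sum_i\mathrm Ee_i=\mathrm Ec_n+\sum_i\mathrm E\rho_i.\qquad∎$$
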